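\documentclass{llncs}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{listings}
\usepackage{hyperref}

\newcommand{\TS}{\textit{TS}}
\newcommand{\Init}{\textit{Init}}
\newcommand{\Bad}{\textit{Bad}}
\newcommand{\TR}{\textit{Tr}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\NIA}{\textup{QFNIA}\ensuremath{^{\equiv}}}
\newcommand{\acc}{\textit{acc}}
\newcommand{\rej}{\textit{rej}}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\State}{\mathsf{State}}
\newcommand{\Letter}{\mathsf{Letter}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\pos}{\mathrm{pos}}

\title{Undecidability of Inferring Linear Integer Invariants with Two Variables and Three Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We prove that inference of inductive invariants in quantifier free linear integer arithmetic (QFLIA), or in any larger language, is undecidable for one fixed deterministic loop with two integer variables, whose transition relation is a conjunction of three linear inequalities. Only the initial condition varies. For QFLIA invariants two variables are optimal: with one variable the problem is decidable for conjunctive transition relations, although it is undecidable once disjunction is allowed.
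\end{abstract}

\section{Introduction}

We ask how simple a transition system can be while the existence of an inductive invariant in quantifier free linear integer arithmetic (QFLIA) stays undecidable. Shoham~\cite{Shoham} proved undecidability using systems with nine variables, two of them program counters, whose transition relation branches over the instructions of a counter machine.

We prove that two variables suffice and that no branching is needed. There are constants $\beta,\gamma,H$ such that the problem is undecidable for the single deterministic transition relation
\begin{equation}\label{eq:tr}
0\ \le\ y-\gamma y'\ \le\ x-\beta x'\ \le\ 2H-H(y-\gamma y')
\end{equation}
and the single property $x>0$. The input is just a pair of positive integers $B,C$, which specifies the initial condition $y\ge 0\wedge x=By+C$. The result holds for every language of invariants that includes QFLIA. For QFLIA, Presburger arithmetic and quantifier free nonlinear arithmetic, it holds even when the system is promised to be safe (Theorem~\ref{thm:main}). We also settle the case of one variable, where inference of QFLIA invariants is decidable for conjunctive transition relations and undecidable for general ones. The least number of variables needed for undecidability is thus determined in both settings (Theorem~\ref{thm:boundary}).

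Other undecidability results for linear invariants use more variables, together with control locations or a choice among several linear maps. Fijalkow et al.~\cite{FLOOPW} treat semilinear invariants over the reals, using nine matrices in dimension $3$ for closed invariants and two matrices in dimension $336$ in general. Lefaucheux et al.~\cite{LOPW} treat Presburger invariants of multipath affine loops over the integers. For the smaller language of convex polyhedra, which we do not consider, Monniaux proved undecidability first with a quadratic guard~\cite{Mon19}, and recently for linear programs with control locations and six numerical variables~\cite{Mon26}. For conjunctive relations over the integers, Karimov, Ouaknine and Worrell~\cite{KOW} and Zhao, Zhao and Gan~\cite{ZZG} recently proved that termination is undecidable. Their constructions spend a variable on each edge of a control graph, in addition to several clocks. Ours stores the control in the digits of the coefficient $B$.

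\section{The Inference Problem and Its Restrictions}

We follow the setting of~\cite{Shoham}. Variables range over $\ZZ$, and a QFLIA formula is a Boolean combination of linear inequalities with integer coefficients. We identify a formula with the set it defines. A transition system $\TS=(V,\Init,\TR)$ consists of a finite set $V$ of variables, a QFLIA formula $\Init$ over $V$, and a QFLIA formula $\TR$ over $V$ and its primed copy. A program counter, if present, counts as a variable. The relation $\TR$ is \emph{conjunctive} if it is a conjunction of non-strict linear inequalities, and \emph{deterministic} if no state has two successors.

A property $P$ is also given in QFLIA, and the system is \emph{safe} if $P$ holds in every reachable state. An \emph{inductive invariant}, or simply an \emph{invariant}, is a set of states that contains $\Init$, is closed under $\TR$, and is contained in $P$. A \emph{language} is any family of sets of states.

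\begin{definition}[Inference of $\Lang$ invariants]
For a language $\Lang$, the inference problem takes $\TS$ and $P$ as input and asks whether some member of $\Lang$ is an inductive invariant for them.
\end{definition}

We write \NIA{} for the language of Boolean combinations of polynomial inequalities and polynomial congruences modulo constants, all with integer coefficients. By quantifier elimination, it includes Presburger arithmetic.

\begin{remark}
An unsafe system has no invariant in any language, so inference can be hard merely because safety is hard. To exclude this, the reduction of~\cite{Shoham}, like that of Padon et al.~\cite{Padon}, outputs safe systems only. We say that inference is undecidable \emph{on safe instances} if no algorithm halts with the correct answer on every safe instance.
\end{remark}

\section{Undecidability with Two Variables and Three Inequalities}

We first describe the invariants of the loop~\eqref{eq:tr} in terms of infinite sequences of bits. We then express the computation of a counter machine by linear inequalities on such sequences, and pack these inequalities into $B$ and $C$.

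\subsection{Warmup: A loop that reads digits at two speeds}

Let $H\ge1$ and $k\ge2$ be integers, and put $\beta=3H+1$ and $\gamma=\beta^k$. For integers $B,C\ge1$, let $\TS_{B,C}$ be the system over $x,y$ with transition relation~\eqref{eq:tr} and
\[
\Init(x,y)\ :=\ y\ge0\wedge x=By+C .
\]
Its property is always $x>0$.

With $u=y-\gamma y'$ and $v=x-\beta x'$, relation~\eqref{eq:tr} says that $(u,v)$ lies in a triangle whose integer points are
\[
T=\{(0,v)\mid 0\le v\le 2H\}\ \cup\ \{(1,v)\mid 1\le v\le H\}.
\]
In particular $0\le u<\gamma$ and $0\le v<\beta$, so $x'=\lfloor x/\beta\rfloor$ and $y'=\lfloor y/\gamma\rfloor$. The system is therefore deterministic, and it describes the program in Fig.~\ref{fig:loop}.

\begin{figure}
\begin{lstlisting}[mathescape=true,basicstyle=\footnotesize]
Loop(int x, int y){
  assume (y >= 0 && x = B*y + C);
  while ((y mod $\gamma$, x mod $\beta$) $\in T$) {
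    x := x div $\beta$;  y := y div $\gamma$;
    assert (x > 0);
  }
}
\end{lstlisting}
\caption{The program described by $\TS_{B,C}$. Each iteration removes one base $\beta$ digit from $x$ and $k$ of them from $y$.\label{fig:loop}}
\end{figure}

For $x,y\ge0$, let $v_0,v_1,\ldots$ be the digits of $x$ in base $\beta$ and $u_0,u_1,\ldots$ the digits of $y$ in base $\gamma$, least significant first. The run from $(x,y)$ has at least $n$ steps exactly when $(u_t,v_t)\in T$ for all $t<n$. For an initial state, this depends only on $y\bmod\gamma^n$. We say that a string of bits $u_0\ldots u_{n-1}$ \emph{passes} if the run from the initial state with $y=\sum_{t<n}u_t\gamma^t$ has at least $n$ steps. Prefixes of passing strings pass. An infinite sequence of bits passes if all its prefixes do.

\begin{example}\label{ex:decimal}
Take $H=3$ and $k=2$, so that $\beta=10$ and $\gamma=100$, and take $B=90200$ and $C=911$. The values $y=0,1,101,\ldots$ give $x=911,\ 91111,\ 9111111,\ldots$. The sequence $111\ldots$ passes. No other infinite sequence does: if its first zero is $u_n$, then $v_{2n+2}=9$, which stops the loop.
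\end{example}

By the next lemma, the system of Example~\ref{ex:decimal} is safe and yet has no invariant in \NIA.

\begin{lemma}\label{lem:loop}
The following hold for every system $\TS_{B,C}$.
\begin{enumerate}
\item[(a)] It is unsafe if and only if some infinite sequence with finitely many ones passes.
\item[(b)] If no infinite sequence passes, it has an invariant in QFLIA.
\item[(c)] If some infinite sequence passes, it has no invariant in \NIA.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The condition $x\ge y\ge0$ holds initially and is preserved. Hence the system is unsafe exactly when it reaches $(0,0)$. This state is its own successor, and every infinite run from an initial state arrives there. Finally, the run from an initial state is infinite exactly when the digits of $y$, continued by zeros, form a passing sequence of bits.

(b) By K\"onig's lemma, there is an $N$ such that no string of length $N$ passes. So no run from an initial state has $N$ steps, and the reachable states are defined by the QFLIA formula
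\[
\bigvee_{n<N}\ \ \bigvee_{(u_t,v_t)_{t<n}\in T^n}
\Init\Big(\beta^nx+\sum_{t<n}v_t\beta^t,\ \ \gamma^ny+\sum_{t<n}u_t\gamma^t\Big).
\]
The system is safe by (a), so this formula is an invariant.

(c) Let $u_0u_1\ldots$ pass. By (a), we may assume that it has infinitely many ones. Given $\varphi$ in \NIA, we find a reachable state $(x,y)$ and a state $(\tilde x,y)$ that agree on all atoms of $\varphi$, such that the run from $(\tilde x,y)$ reaches $(0,0)$. This shows that $\varphi$ is not an invariant.

Write the inequalities of $\varphi$ in the form $g(x,y)\ge0$. For each nonzero $g$, let $\hat g$ be its homogeneous part of highest degree. Fix $t$ so large that, with $\sigma=B(\gamma/\beta)^t$, the interval $J=[\sigma/\beta,\,2\beta\sigma]$ contains no root of any of the nonzero polynomials $\hat g(\cdot,1)$. As $y\to\infty$, the quotient $g(\rho y,y)/y^{\deg g}$ tends to $\hat g(\rho,1)$ uniformly for $\rho\in J$. So for large $y$, all states $(x,y)$ with $x/y\in J$ agree on the inequalities of $\varphi$.

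Take a large $n$ with $u_{t+n-1}=1$, and start from the initial state given by $u_0\ldots u_{t+n-1}$. After $t$ steps, the state is $(x,y)$ with
\[
y=\sum_{i<n}u_{t+i}\gamma^i,\qquad
x=\sigma y+\Big\lfloor\Big(B\sum_{i<t}u_i\gamma^i+C\Big)\Big/\beta^t\Big\rfloor ,
\]
and at least $n$ more steps follow. The last summand is nonnegative and does not depend on $n$, and $y\ge\gamma^{n-1}$. Thus $\sigma\le x/y\le2\sigma$ for large $n$. Let $\beta^\ell\le x<\beta^{\ell+1}$, and note that $\ell\ge k(n-1)$.

Let $N$ be a common multiple of the moduli in $\varphi$. Write $N=N_1N_2$, where $N_1$ divides a power of $\beta$ and $N_2$ is coprime to $\beta$. For large $n$ we have $N_1\mid\beta^n$, and there are at least $N_2$ exponents $i$ with $n\le i<\ell$ and $\beta^i\equiv1\pmod{N_2}$. We can therefore choose a set $E$ of such exponents for which
\[
\tilde x=(x\bmod\beta^n)+\sum_{i\in E}\beta^i+\beta^\ell
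\]
is congruent to $x$ modulo $N_2$, and hence modulo $N$. Since $\tilde x$ and $x$ have equally many digits, $\tilde x/y\in J$. So $(x,y)$ and $(\tilde x,y)$ agree on all atoms of $\varphi$.

The first $n$ digit pairs of $(\tilde x,y)$ are those of $(x,y)$, and each later pair $(u,v)$ is $(0,0)$ or $(0,1)$. All of them lie in $T$, so the run from $(\tilde x,y)$ reaches $(0,0)$.
\qed
\end{proof}

\subsection{From a counter machine to inequalities on bits}
\label{sec:bits}

Comparing digit streams that advance at different speeds is familiar from encodings of Post's correspondence problem by affine maps~\cite{BP,JK}, and it is combined with K\"onig's lemma in~\cite{FLOOPW}. There the instance is written into the list of maps, which is not possible with a single triangle $T$. We use instead a link between positions $n$ and $kn$ of one sequence. That such a link, together with successor, leads to undecidability goes back to Robinson~\cite{Robinson}.

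\paragraph{The machine.}
Let $(\phi_e)$ be a standard enumeration of the partial computable functions. We consider $2$-counter machines with two halting instructions, one accepting and one rejecting. On input $p\ge0$, the counters start at $p$ and $0$. By Minsky's simulation of Turing machines~\cite{Minsky}, there is such a machine $M$ that on input $2^e$ accepts if $\phi_e(e)=0$, rejects if $\phi_e(e)$ is defined and nonzero, and diverges otherwise. We fix $M$ for the rest of the paper, and assume that it never decrements a zero counter.

We simulate $M$ by a finite automaton with a queue, which in each step removes the first letter and appends at most two letters. Between instructions, the queue holds one letter $\mathtt1$ for each unit of the first counter and one letter $\mathtt2$ for each unit of the second, in any order, followed by $\#$. An instruction is executed by copying the letters from front to back, up to and including $\#$. An increment inserts a letter before $\#$, a decrement omits the first occurrence of a letter, and a test remembers whether a letter was seen. Let $S$ be the set of states. It contains three distinct states $s_0,\acc,\rej$, for starting, accepting and rejecting. In $\acc$ and $\rej$, the automaton copies letters forever without changing state.

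Let $\Sigma=\{\mathtt1,\mathtt2,\#,\square\}$, where $\square$ is a blank, and put
\[
f=|S|+8,\qquad z=5|S|+9,\qquad k=z+f+2 .
\]
On reading a blank, let the automaton keep its state and append the empty word. Then pad every appended word with blanks to length $k$. This gives a function $\delta:S\times\Sigma\to S\times\Sigma^k$. The run on input $p$ is described by $w_{-p-1}\ldots w_{-1}=\mathtt1^p\#$ and
\begin{equation}\label{eq:run}
(s_{m+1},\ w_{km}\ldots w_{km+k-1})=\delta(s_m,\ w_{m-p-1})\qquad(m\ge0).
\end{equation}
The queue always contains $\#$, so the blanks only delay each step by a finite amount. Thus $M$ accepts $p$ exactly when some $s_m$ is $\acc$, and rejects $p$ exactly when some $s_m$ is $\rej$.

\paragraph{Blocks and facts.}
Block $n$ of a sequence of bits consists of the positions $kn,\ldots,kn+k-1$. A block is \emph{well formed} if it has the shape
\[
0^z\ 1\ b_1\ldots b_f\ 1 .
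\]
We use $f$ \emph{facts}, namely $\State_s$ for $s\in S$, and $\Letter_a$ and $\Read_a$ for $a\in\Sigma$. Each fact $X$ has its own offset $\pos(X)\in\{z+1,\ldots,z+f\}$. We say that $X(n)$ holds if the bit at position $kn+\pos(X)$ is \emph{zero}, and that $\Sync(n)$ holds if the first $z$ bits of block $n$ are zero. These definitions also apply to blocks that are not well formed.

\paragraph{Rules.}
Let $L=k(k+1)$. A \emph{window} is a string of bits $W=(W_0,\ldots,W_{L-1})$, with blocks $0,\ldots,k$. We consider the following rules on a window:
\begin{align}
&\Sync(0)\ \Rightarrow\ \Sync(1), \tag{R1}\\
&\Sync(0)\wedge\State_s(0)\wedge\Read_a(1)\ \Rightarrow\
  \State_{s'}(k)\wedge\textstyle\bigwedge_{i=1}^k\Letter_{a_i}(i), \tag{R2}\\
&\Sync(0)\wedge\State_s(0)\wedge\State_{\acc}(k)\ \Rightarrow\ \State_{\acc}(0). \tag{R3}
\end{align}
There is one rule (R2) for each transition $\delta(s,a)=(s',a_1\ldots a_k)$, and one rule (R3) for each $s\ne\rej$. This makes $5|S|\le z$ rules. Each says that if all bits in a set $\Delta$ of positions are zero, then so are all bits in a set $\Gamma$. It therefore holds exactly when its \emph{form}
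\[
|\Gamma|\sum_{i\in\Delta}W_i-\sum_{i\in\Gamma}W_i
\]
is nonnegative. Define homogeneous linear forms $F_0,\ldots,F_{k-1}$ on windows as follows.
\begin{itemize}
\item $F_0,\ldots,F_{z-1}$ list the forms of all the rules, with repetitions.
\item If $r=\pos(\Read_a)$, then $F_r(W)=\sum_{i<z}W_i+W_{k^2+\pos(\Letter_a)}$. This form vanishes exactly when $\Sync(0)\wedge\Letter_a(k)$ holds.
\item For every other $r$, including $r=k-1$, let $F_r(W)=\sum_{i<L}W_i$.
\end{itemize}
These forms do not depend on $p$.

\paragraph{The inequalities.}
Given $p$, we extend every sequence of bits $u_0u_1\ldots$ to negative positions in the same way. All negative blocks are well formed, and the only facts that hold in them are $\State_{s_0}(-1)$ and $\Letter_{w_n}(n)$ for $-p-1\le n\le-1$. Write $U^i=(u_i,\ldots,u_{i+L-1})$ for the window starting at position $i$, and let $D=L+kp$. We call $u_0u_1\ldots$ a \emph{solution for $p$} if
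\begin{equation}\label{eq:ineq}
u_{kj+r}\ \le\ F_r(U^{j-D})\qquad\text{for all } j\ge0\text{ and }0\le r<k .
\end{equation}
The choice of $D$ ensures that $U^{km-D}$ consists of whole blocks, of which the last is block $m-p-1$.

\begin{lemma}\label{lem:bits}
Let $p\ge0$.
\begin{enumerate}
\item[(a)] If $M$ accepts $p$, there is no solution for $p$.
\item[(b)] If $M$ diverges on $p$, there is a solution, and every solution has infinitely many ones at nonnegative positions.
\item[(c)] If $M$ rejects $p$, there is a solution with finitely many ones at nonnegative positions.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Every solution contains the run.}
Let $u$ be a solution. The left side of~\eqref{eq:ineq} is nonnegative, so all rules hold in every window $U^i$ with $i\ge-D$. This includes the windows starting at blocks $n\ge-1$. By (R1), $\Sync(n)$ holds for all $n$. Taking $j=km$ and $r=\pos(\Read_a)$ in~\eqref{eq:ineq} now gives
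\[
\Letter_a(m-p-1)\ \Rightarrow\ \Read_a(km)\qquad(m\ge0).
\]
We claim that for all $m\ge0$ we have $\State_{s_m}(km-1)$, and $\Letter_{w_n}(n)$ for $-p-1\le n<km$. For $m=0$, this is how the negative blocks were defined. If it holds for $m$, then $\Read_{w_{m-p-1}}(km)$ holds, because $m-p-1<km$. Rule (R2) in the window starting at block $km-1$, together with~\eqref{eq:run}, gives the claim for $m+1$.

Suppose that $M$ does not reject $p$. Then no $s_m$ is $\rej$, so (R3) in the same window yields
\[
\State_{\acc}(k(m+1)-1)\ \Rightarrow\ \State_{\acc}(km-1).
\]
Since $\State_{\acc}(-1)$ is false, $\State_{\acc}(km-1)$ is false for every $m\ge0$. It follows that $u$ has infinitely many ones at nonnegative positions, and, by the claim, that no $s_m$ is $\acc$. This proves (a) and the second half of (b).

\smallskip\noindent
\emph{A run that does not accept gives a solution.}
Suppose that $M$ does not accept $p$. Let $u^*$ be the sequence in which all blocks are well formed and exactly the following facts hold:
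\[
\State_{s_m}(km-1),\quad \Read_{w_{m-p-1}}(km)\quad(m\ge0),\qquad
\Letter_{w_n}(n)\quad(n\ge-p-1).
\]
Its negative blocks are as required. Since $z>f$, a string of $z$ zeros can start only at a multiple of $k$. So only windows made of whole blocks satisfy $\Sync(0)$. In these windows (R1) is clear, (R2) holds by~\eqref{eq:run}, and (R3) holds because $\State_{\acc}$ is never true.

We check~\eqref{eq:ineq}. For $r<z$, the left side is $0$, and the right side is nonnegative because the rules hold. For $r=\pos(\Read_a)$, the right side is at least $1$ unless $j=km$ for some $m\ge0$ and $a=w_{m-p-1}$. In that case both sides are $0$. For all other $r$, the right side is at least $1$. So $u^*$ is a solution, which completes (b).

\smallskip\noindent
\emph{A rejecting run can be cut off.}
Suppose that $s_m=\rej$. Obtain $u^\circ$ from $u^*$ by setting all blocks $n\ge km$ to zero. For $j<km$, neither side of~\eqref{eq:ineq} changes. For $j\ge km$, the left side is $0$, so it suffices to show that the rules hold in all windows of $u^\circ$.

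A window starting at a position $\ge k^2m$ is all zero and satisfies every rule. Consider a window that starts earlier and satisfies $\Sync(0)$. The bit at position $k^2m-1$ is $1$, so the first $z$ bits of the window lie in the unchanged part. Hence the window starts at the beginning of a block $n<km$, and (R1) holds. If a premise $\State_s(0)$ is true in it, then $n=km'-1$ and $s=s_{m'}$ for some $0\le m'\le m$. If $m'<m$, the entire window is unchanged. If $m'=m$, then $s=\rej$, for which there is no rule (R3), and the conclusion of (R2) concerns only blocks that are zero. This proves (c).
\qed
\end{proof}

\subsection{The reduction}

Write $F_r(W)=\sum_{i<L}b_{r,i}W_i$, and let $H=\max_r\sum_i|b_{r,i}|$. With $k$ as above, this fixes $\beta=3H+1$, $\gamma=\beta^k$ and the relation~\eqref{eq:tr}, independently of $p$.

Given $p$ and a sequence of bits $u_0u_1\ldots$, let $G_t$ be the right side of~\eqref{eq:ineq} for $t=kj+r$. Then $|G_t|\le H$. Since $D\ge L$, the value $G_t$ depends only on bits at positions below $t$. Separating the bits at nonnegative positions from the fixed bits at negative ones gives the identity of formal power series
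\begin{equation}\label{eq:series}
\sum_{t\ge0}G_tX^t\ =\ \mathbf B(X)\sum_{n\ge0}u_nX^{kn}+\mathbf C(X),
\end{equation}
where
\begin{align*}
\mathbf B(X)&=\sum_{r<k}\ \sum_{i<L}b_{r,i}\,X^{k(D-i)+r},\\
\mathbf C(X)&=\sum_{r<k}\ \sum_{i<L}\ \sum_{0\le j<D-i}b_{r,i}\,u_{j-D+i}\,X^{kj+r}.
\end{align*}
Both polynomials are computable from $p$, and their coefficients lie in $[-H,H]$. Their leading coefficients are $b_{k-1,0}=1$ and $b_{k-1,0}\,u_{-1}=1$, respectively. As $H<\beta-1$, the integers
\[
B_p=\mathbf B(\beta),\qquad C_p=\mathbf C(\beta)
\]
are positive. The reduction maps $p$ to $\TS_{B_p,C_p}$.

\begin{proposition}\label{prop:red}
For every $p\ge0$, the system $\TS_{B_p,C_p}$
\begin{enumerate}
\item[(a)] has an invariant in QFLIA if $M$ accepts $p$;
\item[(b)] is safe, but has no invariant in \NIA, if $M$ diverges on $p$;
\item[(c)] is unsafe if $M$ rejects $p$.
\end{enumerate}
\end{proposition}

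\begin{proof}
By Lemmas~\ref{lem:loop} and~\ref{lem:bits}, it suffices to show that the infinite sequences that pass are exactly the solutions for $p$. We show that a string of bits $u_0\ldots u_{n-1}$ passes if and only if $u_t\le G_t$ for all $t<n$.

Continue the string by zeros, which does not affect $G_0,\ldots,G_{n-1}$. Then~\eqref{eq:series} is an identity of polynomials. Evaluating it at $\beta$ shows that the initial state with $y=\sum_{t<n}u_t\gamma^t$ has
\[
x=B_py+C_p=\sum_{t\ge0}G_t\beta^t .
\]
Let $v_0,v_1,\ldots$ be the digits of $x$ in base $\beta$.

\smallskip\noindent
$\Leftarrow$: If $u_t\le G_t$ for all $t<n$, then these $G_t$ lie in $[0,H]$. Hence $v_t=G_t$ and $(u_t,v_t)\in T$ for all $t<n$, so the string passes.

\smallskip\noindent
$\Rightarrow$: Otherwise, let $t<n$ be least with $u_t>G_t$. The earlier values $G_i$ lie in $[0,H]$, so no carry reaches position $t$, and $v_t=G_t\bmod\beta$. If $G_t=0$, then $(u_t,v_t)=(1,0)$. If $G_t<0$, then $v_t=\beta+G_t>2H$. In both cases $(u_t,v_t)\notin T$, so the string does not pass.
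\qed
\end{proof}

\begin{remark}
No single run performs an unbounded computation, since each one stops or reaches $(0,0)$ after logarithmically many steps. The computation takes place in the set of all runs. The states reachable in $t$ steps lie on finitely many lines $x=B_p(\gamma/\beta)^ty+c$. The digits of $c$ record the pending effect of the bits already read from $y$, and so they play the part of the queue.
\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are constants $\beta,\gamma,H$ such that the following hold for the systems $\TS_{B,C}$, which share the deterministic transition relation~\eqref{eq:tr} and the property $x>0$. The input is the pair $B,C\ge1$.
\begin{enumerate}
\item[(i)] Inference of $\Lang$ invariants is undecidable for every language $\Lang$ that includes QFLIA. In particular, safety is undecidable.
\item[(ii)] If moreover $\Lang$ is included in \NIA, inference is undecidable on safe instances.
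\item[(iii)] For QFLIA and for Presburger arithmetic, inference is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:red} with $p=2^e$, a decision procedure would give a recursive set that contains $\{e\mid\phi_e(e)=0\}$ and is disjoint from $\{e\mid\phi_e(e)=1\}$. No such set exists~\cite{Rogers}. Safety is the case where $\Lang$ consists of all sets.

(ii) From a Turing machine $Z$, compute an index $e$ such that $\phi_e(e)=0$ if $Z$ halts and $\phi_e(e)$ is undefined otherwise. The system for $p=2^e$ is safe in both cases, and it has an invariant in $\Lang$ exactly when $Z$ halts.

(iii) The reduction in (ii) gives hardness. For membership, enumerate the formulas and test each with a decision procedure for Presburger arithmetic.
\qed
\end{proof}

Reversing time removes the guard and leaves a single initial state.

\begin{corollary}
Consider the fixed system that starts at $(0,0)$ and repeatedly executes $(x,y):=(\beta x+v,\ \gamma y+u)$ for an arbitrary $(u,v)\in T$. Its transition relation is a conjunction of three inequalities. Statements (i)--(iii) of Theorem~\ref{thm:main} hold for this system when the input is a property of the form $x\ne By+C$.
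\end{corollary}

\begin{proof}
The transition relation is the converse of~\eqref{eq:tr}. Let $B,C\ge1$. If $I$ is an invariant of $\TS_{B,C}$, then $\neg I\wedge y\ge0$ is an invariant of the reversed system. Conversely, let $I$ be an invariant of the reversed system. Then $\neg I\wedge x\ge y\ge0$ contains the initial states of $\TS_{B,C}$ and is closed under~\eqref{eq:tr}. It excludes $(0,0)$, so it implies $x>0$. These translations apply to arbitrary sets and preserve both QFLIA and \NIA. Hence Proposition~\ref{prop:red} holds for the reversed systems, and the proof of Theorem~\ref{thm:main} applies.
\qed
\end{proof}

\section{QFLIA Invariant Inference with One Variable}

Call a subset of $\ZZ$ \emph{$N$-flat} if it contains or avoids each of the two tails $x>N$ and $x<-N$. A subset of $\ZZ$ is definable in QFLIA exactly when it is $N$-flat for some $N$.

\subsection{Decidability for conjunctive transition relations}

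Conjunctive loops with one variable can already follow generalized Collatz sequences, a connection that Carelli~\cite{Carelli} studies for termination. Invariant inference can nevertheless be decided.

\begin{proposition}\label{prop:dec}
Inference of QFLIA invariants is decidable for systems with one variable and a conjunctive transition relation, with arbitrary QFLIA formulas $\Init$ and $P$.
\end{proposition}

\begin{proof}
Let $\Bad=\neg P$, and let $Q\subseteq\mathbb R^2$ be the polyhedron defined by $\TR$. If $Q$ has no integer point, it suffices to test $\Init\subseteq P$. Otherwise compute a decomposition $Q=Q_0+K$, where $Q_0$ is a rational polytope and $K$ is the recession cone of $Q$~\cite{Schrijver}. Adding an integer vector of $K$ to a transition gives a transition. Choose $N_0\ge1$ such that $\Init$ and $\Bad$ are $N_0$-flat and $Q_0\subseteq[-N_0,N_0]^2$.

We compute an $N$ such that, if a QFLIA invariant $I$ exists, then an $N$-flat one exists. The finitely many $N$-flat sets can then be tested. We use two symmetries. \emph{Reflection} negates the variable. \emph{Reversal} exchanges $x$ with $x'$ and $\Init$ with $\Bad$, and replaces each invariant by its complement.

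\paragraph{Case 1: $K$ lies in a line $x'=\lambda x$ with rational $\lambda\notin\{0,1,-1\}$.}
By reversal, assume $|\lambda|>1$. On $Q$ we have $|x'-\lambda x|\le E$, where $E=(|\lambda|+1)N_0$. Choose $N_1\ge N_0$ with $(|\lambda|-1)N_1\ge E$. In a transition with $|x|>N_1$, the successor $x'$ has the sign of $\lambda x$, and $|x'|>|x|$. Each of the tails $x>N_1$ and $x<-N_1$ is contained in $\Bad$ or disjoint from it.

Suppose that $\lambda>0$, or that both tails or neither are contained in $\Bad$. Adding to $I$ the tails that are disjoint from $\Bad$ then gives an $N_1$-flat invariant. In the remaining situation $\lambda<0$, and by reflection we may assume that the negative tail is contained in $\Bad$. If the positive tail is contained in $\Init$, then $I$ is already $N_1$-flat. Otherwise that tail is disjoint from $\Init$. All points of $I$ are at least $-N_1$, so their successors are at most $N_2=\lceil|\lambda|N_1+E\rceil$. Hence $I\cap(-\infty,N_2]$ is an $N_2$-flat invariant.

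\paragraph{Case 2: $K$ lies in no such line.}
Call a sign \emph{full} if $I$ contains all but finitely many integers of that sign, and \emph{sparse} otherwise. A point $x$ with $|x|>N_0$ is a \emph{surplus point} if $x\in I$ and its sign is sparse, and a \emph{hole} if $x\notin I$ and its sign is full. There are finitely many of each. Choose $I$ to minimize their total number. We bound the surplus points computably. Reversal, which preserves Case~2 and the minimality of $I$, then bounds the holes. We use the following consequence of $Q=Q_0+K$ and the rationality of $K$:
\begin{quote}
$(*)$ If $(x,x')$ is a transition with $|x|,|x'|>N_0$, then $K$ contains an integer vector in the same open quadrant.
\end{quote}

\smallskip\noindent
\emph{Step 1: Paths to surplus points.}
Every surplus point is the end of a path $x_0,\ldots,x_n$ in which $x_0\in I$ is not a surplus point and $x_1,\ldots,x_n$ are. Otherwise, deleting all surplus points without such a path would leave an invariant, contrary to minimality. Moreover $|x_0|\le N_0$. If not, the sign of $x_0$ is full. By $(*)$, we could then translate $(x_0,x_1)$ arbitrarily far into its quadrant and obtain a transition that leaves $I$. Fix such a path.

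\smallskip\noindent
\emph{Step 2: Growth in one step.}
If the sign $s\in\{1,-1\}$ is sparse, then $(0,s)\notin K$, since otherwise $x_0$ would have arbitrarily large successors of sign $s$. So some inequality $ax+bx'\le c$ of $\TR$ has $bs\ge1$. Let $A\ge1$ bound the absolute values of all coefficients and constants of $\TR$, and let $g(t)=A(t+1)$. Then $|x_{i+1}|\le g(|x_i|)$ along the path.

\smallskip\noindent
\emph{Step 3: The sign changes at most once along $x_1,\ldots,x_n$.}
Otherwise both signs are sparse, and by $(*)$ the cone $K$ contains vectors $(-1,a)$ and $(1,-b)$ with $a,b>0$. If $a\ne b$, their sum contradicts Step~2. Thus $a=b$ for all such pairs. This forces $K$ to be a line, since a vector of $K$ off that line could be used to perturb $a$. As Case~1 is excluded, the line is $x'=-x$. The transitions are then the integer solutions of $l\le x+x'\le h$, for some integers $l\le h$. If $l<h$, two steps can add $h-l$ to any point, so the positive sign is not sparse. If $l=h$, then $x_2=x_0$, which is not a surplus point. Both are contradictions.

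\smallskip\noindent
\emph{Step 4: Growth without a change of sign.}
We compute $N_1\ge N_0$ from $Q$ such that no transition between surplus points of the same sign has $N_1<|x|<|x'|$. By reflection, it suffices to treat positive points and take the larger of the two bounds. Let $Y$ be the cone $0\le x\le x'$.
\begin{itemize}
\item If $K\cap Y=\{0\}$, then $Q\cap Y$ is bounded, and we let $N_1$ bound its coordinates.
\item If $(0,1)\in K$, there are no positive surplus points, by Step~2.
\item If $(1,1)\in K$, then translating a transition with $x<x'$ by multiples of $(x'-x)(1,1)$ gives an infinite increasing run from $x$. So $x$ is not a positive surplus point.
\item Otherwise $K$ contains a vector of finite slope greater than $1$ in $Y$. As Case~1 is excluded, $K$ has dimension two, and it contains $(1,\lambda)$ and $(1,\mu)$ for some rationals $1<\lambda<\mu$. Fix a rational point $(a,b)\in Q$. For $x\ge a$, all $(x,x')$ with $b+\lambda(x-a)\le x'\le b+\mu(x-a)$ lie in $Q$. Beyond a computable $N_1$, this interval lies above $x$ and has length at least $1$. So every integer $x>N_1$ starts an infinite increasing run and is not a surplus point.
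\end{itemize}

By Step~2, $|x_1|\le g(N_1)$. By Steps~2 and~4, each later step that keeps the sign satisfies $|x_{i+1}|\le\max(|x_i|,g(N_1))$. By Step~3, at most one later step changes the sign. Hence $|x_n|\le g(g(N_1))$, which is the required bound.
\qed
\end{proof}

\subsection{Undecidability for disjunctions of equations}

Storing counters in the prime exponents of one integer is due to Minsky~\cite{Minsky}, and storing the control in the same integer is due to Conway~\cite{Conway}. Conway's maps branch on residues, which QFLIA cannot express as conditions on $x$ alone. We arrange that each equation has an integer solution $x'$ only in residue classes where no other equation has one.

\begin{proposition}\label{prop:one}
There are a deterministic transition relation over one variable, given by a disjunction of linear equations, and a property of the form $x\ne c$, for which inference of QFLIA invariants is undecidable on safe instances. The input is a single initial value.
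\end{proposition}

\begin{proof}
We first turn $M$ into a directed graph whose edges update one register $m$. After $t$ instructions, with counter values $c_1,c_2$, the register holds $2^{c_1}3^{c_2}5^t$. Each nonhalting instruction begins with an edge $m'=5m$. Let $d\in\{2,3\}$ be the prime of the counter concerned. An increment continues with $m'=dm$, and a decrement with $dm'=m$. A test continues with $d$ branches, one for each $0\le\rho<d$. Branch $\rho$ consists of the edge $dm'=m-\rho$ followed by the edge $m'=dm+\rho$, and treats the counter as zero exactly when $\rho\ne0$. Halting vertices have no outgoing edges. Add a separate vertex $\bot$ with a loop $2m'=m$. Finally, insert edges $m'=m$ so that no cycle has length less than $3$.

Number the vertices $1,\ldots,n$. For each pair $\{q,r\}$ of distinct vertices, choose its own prime $\pi_{\{q,r\}}>\max(n,5)$. We define a product $E_q$ of these primes for each vertex $q$. Name the members of a pair so that there is no edge from $r$ to $q$. Its prime then has exponent $2$ in $E_q$, exponent $1$ in $E_r$, and exponent $0$ in all other products. As a result, for every edge $q\to q'$ and every $r\ne q$, the prime $\pi_{\{q,r\}}$ has a larger exponent in $E_q$ than in $E_{q'}$.

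Encode the configuration $(q,m)$ as $\langle q,m\rangle=E_qm+q$. Codes with different vertices $q,r$ differ modulo $\pi_{\{q,r\}}$, so the encoding is injective. Let $\TR$ be the disjunction, over all edges $q\to q'$ with label $cm'=am+b$, of
\begin{equation}\label{eq:edge}
c\,E_q\,(x'-q')=E_{q'}\big(a(x-q)+bE_q\big).
\end{equation}
Here $a,c\in\{1,2,3,5\}$ are coprime to all the products. For $x=\langle q,m\rangle$, this equation has an integer solution exactly when $c\mid am+b$, and the solution is $x'=\langle q',(am+b)/c\rangle$.

Suppose that~\eqref{eq:edge} holds for arbitrary integers $x,x'$. Comparing prime exponents gives $x\equiv q\pmod{\pi_{\{q,r\}}}$ for all $r\ne q$. So edges that leave different vertices are never enabled together, and only edges that leave $r$ can be enabled at $\langle r,m\rangle$. For the first edge of branch $\rho$ of a test, \eqref{eq:edge} gives $x-q\equiv\rho E_q\pmod d$, which determines $\rho$. Thus $\TR$ is deterministic, and on codes it follows the graph exactly.

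Let the property be $x\ne\langle\bot,1\rangle$, and let the initial value be $\langle q_0,2^p\rangle$, where $q_0$ is the start vertex. The system is safe, since no path leads from $q_0$ to $\bot$. If $M$ halts on $p$, the reachable states form a finite invariant. If not, they are unbounded above, so every QFLIA set containing them contains $\langle\bot,2^i\rangle$ for large $i$. That state leads to $\langle\bot,1\rangle$, so there is no QFLIA invariant. Halting of $M$ is undecidable, and the proposition follows.
\qed
\end{proof}

An extra variable $w$ with initial value $0$ and update $w'=w$ preserves conjunctivity and does not affect the existence of a QFLIA invariant. Combining Theorem~\ref{thm:main} with Propositions~\ref{prop:dec} and~\ref{prop:one} therefore gives the exact boundary.

\begin{theorem}\label{thm:boundary}
Fix the number $d\ge1$ of integer variables, counting any program counter. Inference of QFLIA invariants is undecidable for every $d$. Restricted to conjunctive transition relations, it is decidable if $d=1$ and undecidable if $d\ge2$.
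\end{theorem}

\end{document}
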